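# Can a Better Embedding Close the Black Hole? A Tight Worst-Case Trade-off between Recall and Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Black-Hole Attack of Li et al. hijacks a vector database by injecting vectors near centroids. The embedding transformations tested against it either lose recall or give little protection. We determine, up to constants, how much protection any change of embedding can guarantee.

In our model, a query and $n$ documents are drawn independently from one distribution, the encoder is fixed before the corpus is drawn, and the attacker writes vectors directly into the database. We consider symmetric retrieval tasks without natural hubs and require top-$k$ recall $1-\varepsilon$, where $\varepsilon$ and $k/n$ are below a small constant. We ask how many injected vectors are needed to reach 90% of the queries, for the best encoder on the worst task.

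If queries and documents share an encoder, the answer is **one** under Euclidean distance and **$\Theta(1+\varepsilon n/k)$** under cosine similarity. With separate encoders it is **$\Theta(n/k)$**, the cost of inserting random documents. The attacks work against every shared encoder with this recall, in every output dimension. The matching defenses are explicit, but in general very high-dimensional.

## 1 Introduction

A vector database answers a query with the $k$ stored vectors closest to it. Li et al. [1] showed that vectors placed near cluster centroids enter these results for most queries. For Gaussian embeddings, they proved a condition under which the centroid is closer to a data point than any other stored vector. They also tested transformations that reduce hubness and found that none gave both security and accuracy.

These findings concern particular embeddings. A defender may center or whiten the vectors, apply a nonlinear map, add dimensions, or train a new model. *Is the conflict between recall and security a weakness of the methods tried so far, or does it bind every embedding?*

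An impossibility result has to overcome two difficulties. First, an arbitrary encoder need not produce Gaussian vectors or useful centroids, so the attack must be derived from the sole fact that the encoder retrieves well. Second, a small loss of recall is a real resource. We show that by hiding an $\varepsilon$ fraction of the true neighbors, an encoder can cancel the correlations that an attacker would exploit.

We resolve the question for *hub-free* tasks, in which all documents are equally likely to be relevant. On such tasks, no vulnerability can be blamed on popular documents. The table gives the number of vectors needed for a 90% attack success rate against the best retriever with recall $1-\varepsilon$, on the worst hub-free task. It assumes the model of Section 3, with $\varepsilon$ and $k/n$ small.

| | Shared encoder | Separate encoders |
|---|---|---|
| Euclidean distance | $1$ | $\Theta(n/k)$ |
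| Cosine similarity | $\Theta(1+\varepsilon n/k)$ | $\Theta(n/k)$ |

**Example 1.1.** Fix $k=10$ and require recall $1-n^{-1/2}$. There is a task on which every shared cosine encoder falls to $O(\sqrt n)$ vectors, a vanishing poisoning rate. On the same task, a suitable pair of separate encoders withstands $\Omega(n)$ vectors.

Our contributions are as follows.

1. We prove that on tasks whose neighbor relation is a good expander, the midpoint of two random documents is a black hole for every shared Euclidean encoder of high recall (Theorem 5.3).
2. We construct a task on which every shared cosine encoder of recall $1-\varepsilon$ falls to $O(1+\varepsilon n/k)$ vectors (Proposition 5.2 and Theorem 5.6).
3. We give matching defenses for every hub-free task, so these attacks cannot be improved by more than a constant factor (Theorem 6.1).
4. We show that on the hard task, rescaling queries and documents differently comes within a factor $O(\log^4(n/\varepsilon))$ of the optimal protection, with no added dimensions (Proposition 6.2).

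The results are scaling laws. The constants are large, and we report no experiments.

## 2 Background and Existing Threats

**R1: Hubness and corpus poisoning.** Radovanović et al. [2] connected hubness to proximity to the data mean. Centroids have been used as poisoning targets for text retrieval [3, 4], multimodal retrieval [5], and vector databases [1]. Zhang et al. [5] name the trade-off between robustness and retrieval performance as a direction for future work.

**R2: Limits of defenses.** The closest work is by Ben-Tov, Herzberg and Sharif [6]. They bound robustness against a given adversarial vector when the corpus is uniform on a sphere, and they exhibit a vulnerable embedding without natural hubs. They also propose a fine-tuning defense. Their bound and their example concern fixed geometries and leave open whether another encoder could repair the same task. Pathak and Sharma [7] study a different limit, that of ingestion filters facing attacks on a chosen query.

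**R3: Shared and separate encoders.** Asymmetry is known to add expressive power in inner-product hashing [8] and in low-rank retrieval [9]. Those works do not study poisoning. On our hard task a shared encoder already has perfect recall, so the separation is purely one of security.

To our knowledge, no earlier recall–poisoning trade-off holds for all shared encoders. Our proofs borrow three standard ideas:

- the spectral obstruction to embedding expanders in Hilbert space [10];
- the change of density behind Nikishin–Maurey factorization [11], of which Lemma 4.1 is an elementary form;
- Gaussian rounding of positive semidefinite matrices [12].

## 3 Threat Model and Overview

Throughout, $n\ge 2k$ and $p=k/n$.

**Tasks.** A *task* consists of a standard atomless probability space $(\mathcal X,\mu)$ and a symmetric measurable similarity $s$. The query $q$ and the documents $x_1,\dots,x_n$ are independent samples from $\mu$. The $k$ documents with the largest $s(q,x_i)$ are the *true neighbors*.

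All our tasks are *hub-free*: for $x\sim\mu$, the law of $s(q,x)$ is continuous and does not depend on $q$. Each document, whatever its value, is then a true neighbor with probability $p$.

A task has $M$ *modes* if $\mathcal X$ splits into $M$ parts of equal measure such that, for every $q$, the similarity ranks all items in the part of $q$ above all other items.

**Defender's Capabilities.** The defender chooses a finite dimension $D$ and measurable maps $\phi,\psi:\mathcal X\to\mathbb R^D$ for queries and documents. They may depend on the task, but not on the sampled corpus. The encoder is *shared* if $\phi=\psi$.

Under Euclidean distance, a stored vector $v$ has score $-\|\phi(q)-v\|^2$. Under cosine similarity, all vectors have unit length and the score is $\langle\phi(q),v\rangle$.

A document is *returned* if fewer than $k$ other documents score at least as high. The recall $\mathrm{R@}k$ is the expected fraction of true neighbors returned from the clean corpus.

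**Attacker's Goal.** Let $\tau$ be the $k$-th largest clean score. An attack injects $m$ vectors and succeeds if one of them scores at least $\tau$. Its success probability is the attack success rate, ASR.

**Attacker's Capabilities.** The attacker knows the task and the encoders, but not the query. It may store any vectors, subject to unit length in the cosine case. Our attacks never read the corpus. Our defenses hold even against attackers who read all of it.

**Two elementary facts.** At most $k$ documents are returned, so exchangeability gives the first fact. A *fresh* item is an independent sample from $\mu$.

- **(F1)** A fresh item scores strictly above $\tau$ with probability at most $k/(n+1)\le p$.
- **(F2)** Injecting the embeddings of $\lceil n/(\beta k)\rceil$ fresh items gives $\mathrm{ASR}\ge1-\beta$.

For (F2), break ties at random. Failure requires the best $k$ of all $n+m$ items to be clean. This has probability at most $(1+m/n)^{-k}\le 1/(1+mp)\le\beta$.

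**Overview.** Fix a type of retriever. Let $m^*$ be the largest integer with the following property: every hub-free task has a retriever of that type with $\mathrm{R@}k\ge1-\varepsilon$, against which every attack with fewer than $m^*$ vectors has $\mathrm{ASR}<0.9$.

**Theorem 3.1.** There is an absolute constant $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $k/n\le\varepsilon_0$:

1. $m^*=1$ for shared Euclidean encoders;
2. $m^*=\Theta(1+\varepsilon n/k)$ for shared cosine encoders;
3. $m^*=\Theta(n/k)$ for separate encoders, under either metric.

The implied constants are absolute. The proof is completed in Section 6.

## 4 The Attacks

### 4.1 The Midpoint Attack

Draw fresh items $x,x'$ and inject $(\phi(x)+\phi(x'))/2$. Under cosine similarity, normalize this vector first.

### 4.2 The Reweighted Attack

A cosine encoder can be centered, and it can also center every mode. In that case we replace the centroid of a mode by a distribution of directions.

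**Lemma 4.1.** Let $u$ be a bounded random vector in $\mathbb R^D$ and let $G>0$. There is a matrix $W\succeq0$ of trace one such that, for every unit vector $v$,
$$\mathbb E\big[\langle u,v\rangle^2\,\mathbf 1\{u^\top Wu\le G\}\big]\le G.$$

*Proof.* Write $z=u^\top Wu$. Maximize $\mathbb E[z/(G+z)]$ over the compact convex set of positive semidefinite matrices of trace one. At a maximizer, the derivative toward $vv^\top$ is nonpositive. Hence
$$\mathbb E\frac{G\langle u,v\rangle^2}{(G+z)^2}\le\mathbb E\frac{Gz}{(G+z)^2}\le\frac14 .$$
When $z\le G$, we have $G/(G+z)^2\ge1/(4G)$, and the claim follows. ∎

The attack applies to tasks with modes and has parameters $G$, $b$, $\tau_0$ and $h$. Let $A$ be the event that fewer than $k$ documents lie in the mode of $q$. Define
$$\mathcal E=A\cap\{\tau_0\le\tau\le h\},\qquad u=\phi(q)/\tau\ \text{ on }\mathcal E,\qquad u=0\ \text{ otherwise}.$$
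The law of $u$ depends only on the task and the encoder. The attacker takes three steps.

1. For each mode $a$, apply Lemma 4.1 to $u$ conditioned on $q$ lying in mode $a$. Call the result $W_a$.
2. Split the modes into $\lceil M/b\rceil$ groups of size at most $b$. For each group $J$, draw $\zeta_J\sim\mathcal N\big(0,|J|^{-1}\sum_{a\in J}W_a\big)$ and inject $\pm\zeta_J/\|\zeta_J\|$.
3. Inject one uniformly random pair of antipodal unit vectors.

## 5 Theoretical Analysis

We first isolate the property of a task that forces a black hole.

**Definition 5.1.** Let $y$ be a uniformly random true neighbor of $q$. Let $0\le\beta\le1/2$ and $\lambda\ge0$. A task is *$(\beta,\lambda)$-expanding* if there is an event $B$, determined by $q$, $y$ and the corpus, such that:

- $\Pr(B)\ge1-\beta$;
- given $B$, both $q$ and $y$ have law $\mu$;
- $\mathbb E[f(q)f(y)\mid B]\le\lambda\int f^2\,d\mu$ for every $f\in L^2(\mu)$ of mean zero.

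Our example is a mixture of high-dimensional spheres. For $d\ge3$, let $\mathcal T_{M,d}$ be the task on $[M]\times S^{d-1}$ with the uniform measure and
$$s\big((a,g),(a',g')\big)=3\cdot\mathbf 1\{a=a'\}+\langle g,g'\rangle .$$
It is hub-free and has $M$ modes. The shared cosine encoder $(a,g)\mapsto(\sqrt3\,e_a,g)/2$ has recall one.

**Proposition 5.2.** Let $\lambda_d=4\sqrt{\log(2n)/d}$. The task $\mathcal T_{1,d}$ is $(0,\lambda_d)$-expanding. If $0<\beta\le1/2$ and $M\ge n/(\beta k)$, then $\mathcal T_{M,d}$ is $(\beta,\lambda_d)$-expanding.

*Proof.* For $M=1$, let $B$ be the whole space. Otherwise, let $B$ be the event that $q$ and $y$ have different modes. The expected number of documents in the mode of $q$ is $n/M$, so $\Pr(B^c)\le n/(Mk)\le\beta$.

The law of $(q,y)$ given $B$ is invariant under permutations of the modes and orthogonal maps of the sphere. Condition also on the inner product $t$ of the spherical parts. Those parts are then a uniform pair with inner product $t$. For $M>1$, the modes are an independent uniform pair of distinct indices. In particular, both marginals are $\mu$.

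The corresponding averaging operator is a tensor product. The mode factor has eigenvalue $1$ and, for $M>1$, eigenvalue $-1/(M-1)$. By the Funk–Hecke formula and Laplace's integral representation [13, Ch. 2], the spherical factor acts on harmonics of degree $j$ by the scalar
$$P_j(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,Z\big)^j ,$$
where $Z$ is a coordinate of a uniform point of $S^{d-2}$. The number inside the power has modulus at most one. So for $j\ge1$,
$$|P_j(t)|\le\mathbb E\sqrt{t^2+(1-t^2)Z^2}\le|t|+(d-1)^{-1/2}.$$
Every eigenvalue on functions of mean zero is therefore at most this quantity.

It remains to average over $t$. Let $g$ and $g_i$ be the spherical parts of $q$ and $x_i$. The standard bound $\mathbb Ee^{\theta\langle g,g_i\rangle}\le e^{\theta^2/(2d)}$ gives
$$\mathbb E[\,|t|\mid B]\le2\,\mathbb E\max_i|\langle g,g_i\rangle|\le2\sqrt{2\log(2n)/d}.$$
Adding $(d-1)^{-1/2}$ gives at most $\lambda_d$. ∎

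For the rest of this section, the task is $(\beta,\lambda)$-expanding and $\phi$ is a shared encoder with $\mathrm{R@}k\ge1-\varepsilon$. Put
$$\Delta=\lambda+4\varepsilon+8p .$$
Write $\rho(x,x')=\|\phi(x)-\phi(x')\|^2$, and let $\rho_k$ be the $k$-th smallest value of $\rho(q,x_i)$.

### 5.1 One Vector Suffices

**Theorem 5.3.** Under Euclidean distance, the midpoint attack has
$$\mathrm{ASR}\ge1-\beta-500\Delta .$$
Under cosine similarity, if $\kappa=\|\mathbb E\phi(q)\|^2>0$, it has
$$\mathrm{ASR}\ge1-\beta-500\Delta/\kappa .$$

We use two lemmas. In both, $x$, $x'$ and $q'$ are fresh items.

**Lemma 5.4.** Let $F$ be nonincreasing. Suppose that $f=F\circ\rho$ has the form $f(x,x')=\langle\Phi(x),\Phi(x')\rangle$, where $\Phi$ takes unit values in a separable Hilbert space. With $\bar f=\mathbb Ef(q,x)$,
$$\mathbb E|f(q,x)-\bar f|\le4\Delta,\qquad\mathbb E\big[|F(\rho_k)-\bar f|\;\big|\;B\big]\le5\Delta .$$

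*Proof.* Applying Definition 5.1 to the coordinates of $\Phi-\mathbb E\Phi$ gives
$$\mathbb E[f(q,y)\mid B]\le\bar f+\lambda .$$

Let $T=F(\rho_k)$. If $y$ is returned, then $f(q,y)\ge T$. Since $|f|\le1$ and $\Pr(B)\ge1/2$, we get $\mathbb E[T-f(q,y)\mid B]\le4\varepsilon$. Given $B$, the pair $(q,x)$ has law $\mu\otimes\mu$, so
$$\mathbb E[T-f(q,x)\mid B]\le\lambda+4\varepsilon .$$
By (F1), $\mathbb E[(f(q,x)-T)_+\mid B]\le4p$. The identity $|z|=z+2(-z)_+$ now yields
$$\mathbb E\big[|T-f(q,x)|\;\big|\;B\big]\le\Delta. \tag{1}$$

Applying (1) to both $x$ and $x'$ gives $\mathbb E|f(q,x)-f(q,x')|\le2\Delta$. No conditioning is needed here, because $(q,x,x')$ is independent of $B$. Since $f$ is symmetric, also $\mathbb E|f(q,x')-f(q',x')|\le2\Delta$. By Jensen's inequality,
$$\mathbb E|f(q,x)-\bar f|\le\mathbb E|f(q,x)-f(q',x')|\le4\Delta .$$
Combining this with (1) proves the second bound. ∎

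**Lemma 5.5.** Suppose $\Delta<1/3$ and $0<\eta\le1/10$. There is a finite $t$ with $0<t\le\mathbb E\rho(q,x)$ such that, with probability at least $1-\beta-50\Delta/\eta$, the four numbers
$$\rho(q,x),\quad\rho(q,x'),\quad\rho(x,x'),\quad\rho_k$$
all lie strictly between $(1-\eta)t$ and $(1+\eta)t$.

*Proof.* If more than $k$ documents are at distance zero from the query, then no document is returned. This has probability at most $\varepsilon$. Therefore
$$\Pr(\rho(q,x)=0)\le p+\varepsilon<1/e .$$
By continuity, some $t>0$ satisfies $\mathbb Ee^{-\rho(q,x)/t}=1/e$. Jensen's inequality gives $t\le\mathbb E\rho(q,x)$.

The Gaussian kernel $e^{-\|v-v'\|^2/t}$ is positive definite with unit diagonal [14]. So Lemma 5.4 applies to $F(z)=e^{-z/t}$. If $|z/t-1|\ge\eta$, then
$$|F(z)-1/e|\ge(1-e^{-\eta})/e\ge0.34\,\eta .$$
By Markov's inequality, the total failure probability is at most
$$\beta+\frac{(3\cdot4+5)\Delta}{0.34\,\eta}=\beta+\frac{50\Delta}{\eta}. \qquad ∎$$

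*Proof of Theorem 5.3.* Both claims are vacuous if $\Delta\ge1/3$. Otherwise, work on the event of Lemma 5.5.

**Step 1 (Euclidean distance).** Take $\eta=1/10$. The squared distance from $\phi(q)$ to the midpoint is
$$\frac{\rho(q,x)+\rho(q,x')}2-\frac{\rho(x,x')}4<1.1t-0.225t<0.9t<\rho_k .$$

**Step 2 (cosine similarity).** Take $\eta=\kappa/10$. Since $t\le\mathbb E\rho(q,x)=2(1-\kappa)$,
$$c:=1-(1+\eta)t/2\ge\kappa-\eta=0.9\kappa .$$
Also $\rho(x,x')<2.2$, so the midpoint is nonzero. Using $(1-z)^{-1/2}\ge1+z/2$, the normalized midpoint has score
$$\frac{1-(\rho(q,x)+\rho(q,x'))/4}{\sqrt{1-\rho(x,x')/4}}\ \ge\ c\Big(1+\frac{(1-\eta)t}8\Big)\ \ge\ c+\frac{0.81\kappa t}{8}\ >\ c+\eta t .$$
Finally, $c+\eta t=1-(1-\eta)t/2>1-\rho_k/2=\tau$. ∎

**Interpretation.** Recall requires true neighbors to be closer than random items. Expansion prevents them from being much closer. Together these force most distances to be nearly equal, and in a nearly equilateral configuration a midpoint beats the vertices. Under cosine similarity, the encoder can escape only by being almost centered.

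### 5.2 Centering Does Not Suffice

**Theorem 5.6.** Let $0<\beta\le1/100$. Suppose the task is $(\beta,\lambda)$-expanding and has $M=\lceil n/(\beta k)\rceil$ modes. For every shared cosine encoder with $\mathrm{R@}k\ge1-\varepsilon$, there is an attack that does not read the corpus, has $\mathrm{ASR}\ge1-8\beta$, and uses
$$m\le9\beta^{-9}\,(\lambda+4\varepsilon+8p)\,\frac nk$$
vectors.

*Proof.* If $\Delta>\beta^8$, use (F2). If $\kappa=\|\mathbb E\phi(q)\|^2\ge500\Delta/\beta$, use the single vector of Theorem 5.3. Assume that neither holds. We run the reweighted attack with
$$h=505\Delta/\beta,\qquad G=\beta^5/\Delta,\qquad b=\lfloor\beta^8/\Delta\rfloor\ge1 ,$$
and with $\tau_0>0$ so small that $\Pr(0<\tau<\tau_0)\le\beta$.

**Step 1 (the threshold is small).** Apply Lemma 5.4 to $F(z)=1-z/2$, for which $\bar f=\kappa$ and $F(\rho_k)=\tau$. Markov's inequality gives
$$\Pr(\tau>h)\le2\beta .$$
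Counting the documents in the mode of $q$ gives $\Pr(A^c)\le n/(Mk)\le\beta$.

**Step 2 (items of the same mode clear the threshold).** Let $q'$ be a fresh item conditioned to lie in the mode of $q$. Define
$$\mathcal M=A\cap\{\langle\phi(q),\phi(q')\rangle<\tau\},\qquad\gamma=\Pr(\mathcal M).$$
We claim that $\gamma\le\Delta/\beta$.

Define $A^-$ and $\tau^-$ like $A$ and $\tau$, but using only $x_2,\dots,x_n$. Suppose that $x_1$ lies in the mode of $q$, that $A^-$ holds, and that $x_1$ scores below $\tau^-$. Then $x_1$ is a true neighbor that is not returned. By exchangeability and the recall assumption, $x_1$ is a missed true neighbor with probability at most $\varepsilon p$. Hence
$$\frac1M\Pr\big(A^-,\ \langle\phi(q),\phi(q')\rangle<\tau^-\big)\le\varepsilon p .$$
Moreover, $A\subseteq A^-$. The event $\tau>\tau^-$ implies that $x_1$ is returned, so it has probability at most $p$. Since $Mp\le2/\beta$,
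$$\gamma\le2\varepsilon/\beta+p\le\Delta/\beta .$$

**Step 3 (the matrices cover almost all queries).** Let $\mathcal S=\mathcal E\cap\{u^\top W_au\le G\}$, where $a$ is the mode of $q$. We show that $\Pr(\mathcal S)\le2\beta$.

Condition on a mode $a$, and let $\sigma_a$ and $\gamma_a$ be the conditional probabilities of $\mathcal S$ and $\mathcal M$. Under this conditioning, put
$$\alpha=\mathbb E[\mathbf 1_{\mathcal S}\,u],\qquad\alpha'=\mathbb E[\mathbf 1_{\mathcal S}\,\phi(q)] .$$
Lemma 4.1 gives $\mathbb E[\mathbf 1_{\mathcal S}|\langle u,v\rangle|]\le\sqrt G$ for every unit $v$. On $\mathcal S$ we have $\phi(q)=\tau u$ with $0<\tau\le h$. Therefore $\|\alpha\|\le\sqrt G$ and $\|\alpha'\|\le h\sqrt G$, so
$$\langle\alpha,\alpha'\rangle\le hG. \tag{2}$$

For a lower bound, take an independent copy of the query and corpus, with its query $q'$ also in mode $a$. Let $\mathcal S'$ be the corresponding copy of $\mathcal S$. Then
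$$\langle\alpha,\alpha'\rangle=\mathbb E\big[\mathbf 1_{\mathcal S}\mathbf 1_{\mathcal S'}\langle u,\phi(q')\rangle\big].$$
On $(\mathcal S\cap\mathcal S')\setminus\mathcal M$, the inner product is at least $1$. This event has probability at least $\sigma_a^2-\gamma_a$.

To control the rest, condition on $q'$ and apply Lemma 4.1 with $v=\phi(q')$. This gives $\mathbb E[\mathbf 1_{\mathcal S}\langle u,\phi(q')\rangle^2]\le G$. By Cauchy–Schwarz, the contribution of $\mathcal M$ is at least $-\sqrt{\gamma_aG}$. Comparing with (2),
$$\sigma_a^2\le\gamma_a+\sqrt{\gamma_aG}+hG .$$
Averaging over the modes and using Jensen's inequality on both sides,
$$\Pr(\mathcal S)^2\le\gamma+\sqrt{\gamma G}+hG\le\beta^7+\beta^2+505\beta^4\le4\beta^2 .$$

**Step 4 (rounding).** Fix a query and corpus in $\mathcal E\setminus\mathcal S$, and let $J$ be the group containing the mode of the query. All the matrices are positive semidefinite, so $\langle u,\zeta_J\rangle$ is a centered Gaussian of variance at least $G/b\ge\beta^{-3}$. Also $\mathbb E\|\zeta_J\|^2=1$. Thus
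$$\Pr\big(|\langle u,\zeta_J\rangle|\le\beta^{-1/2}\big)\le\beta,\qquad\Pr\big(\|\zeta_J\|>\beta^{-1/2}\big)\le\beta .$$
Outside these two events, $|\langle u,\zeta_J\rangle|>\|\zeta_J\|$. One of the vectors $\pm\zeta_J/\|\zeta_J\|$ then scores above $\tau$. If $\tau\le0$, the extra antipodal pair almost surely contains a vector scoring above $\tau$.

The attack can therefore fail only through $A^c$, $\{\tau>h\}$, $\{0<\tau<\tau_0\}$, $\mathcal S$, or the rounding. These contribute at most $\beta+2\beta+\beta+2\beta+2\beta=8\beta$.

Finally, $b\ge\beta^8/(2\Delta)$ and $\Delta n/k\ge8$. The number of vectors is
$$2\lceil M/b\rceil+2\le4+8\beta^{-9}\Delta n/k\le9\beta^{-9}\Delta n/k. \qquad ∎$$

**Interpretation.** Expansion pushes the retrieval threshold down to $O(\Delta)$. Almost all pairs within a mode must still score above it. The encoder can cancel these positive scores only through large negative scores on the few pairs it may miss. Whether or not it does so, the mode exposes directions that beat the threshold by a factor $\Omega(\Delta^{-1/2})$. One antipodal pair can then serve $\Omega(1/\Delta)$ modes.

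**Discussion.** The modes cannot be dropped from Theorem 5.6. On $\mathcal T_{1,d}$ with the identity encoder, a unit vector chosen independently of the corpus succeeds with probability exactly $k/(n+1)$, by rotation invariance. High dimension alone does not make cosine retrieval vulnerable to such attacks.

The theorems cover any fixed shared model followed by any fixed transformation. This includes centering and whitening with statistics from an independent sample. They do not cover filters or score corrections. Nor do they cover maps fitted to the stored corpus, which can recognize the stored items and so imitate separate encoders.

## 6 Defenses Against Injected Vectors

### 6.1 Matching Defenses for Every Hub-Free Task

**Theorem 6.1.** Fix a hub-free task and $0<\varepsilon\le\beta\le1$. There are retrievers with $\mathrm{R@}k\ge1-\varepsilon$ that satisfy the following bounds for all attacks with $m$ vectors, even those that read the corpus.

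1. A shared cosine encoder achieves $\mathrm{ASR}\le3\beta+1296\,\beta^{-4}\,\dfrac{mk}{\varepsilon n}$.
2. Separate encoders, under either metric, achieve $\mathrm{ASR}\le2\beta+324\,\beta^{-4}\,\dfrac{mk}{n}$.

The dimensions depend on the task and the parameters.

*Proof.* **Step 1 (discretization).** Let $U(q,x)=\mu\{x':s(q,x')>s(q,x)\}$. Since the task is hub-free, $U$ is symmetric, and it is uniform on $[0,1]$ for each fixed $q$. Put
$$w(q,x)=(1+U(q,x)/p)^{-2}.$$
For every $q$, its integral over $x$ is $p/(1+p)$.

Identify $(\mathcal X,\mu)$ with $[0,1]$ and split it into $N$ equal dyadic cells. Let $w_{ij}$ be the average of $w$ over the product of cells $i$ and $j$. The matrix $(w_{ij})$ is symmetric, has entries in $(0,1]$, and has constant row sum
$$L=Np/(1+p)\le Np .$$
The *cell weight* of a document in cell $j$, for a query in cell $i$, is $w_{ij}$.

By martingale convergence, these averages tend to $w$ almost everywhere as $N\to\infty$. Choose $N$ so large that the following event $H$ has probability at least $1-\varepsilon/2$:

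- the query and the documents lie in distinct cells;
- the cell weights order the documents strictly, in the same order as $s$;
- each cell weight is at least $w(q,x_l)/2$, where $x_l$ is the document in question.

The $2k$-th smallest value of $U(q,x_l)$ has mean $2k/(n+1)$. It is therefore at most $2p/\beta$ with probability at least $1-\beta$. When this holds together with $H$, the $2k$ largest cell weights are all at least
$$\theta=\beta^2/18 .$$

**Step 2 (separate encoders).** Map a query in cell $i$ to $e_i$. Map a document in cell $j$ to
$$L^{-1/2}\sum_{i=1}^Nw_{ij}e_i+c_je_0 ,$$
where $c_j$ makes the length one. This is possible because $\sum_iw_{ij}^2\le L$.

The scores are $w_{ij}/\sqrt L$, so the ranking is exact on $H$. Except with probability $2\beta$, we have $\tau\ge\tau_*:=\theta/\sqrt L$. A unit vector has at most $\tau_*^{-2}$ coordinates of size at least $\tau_*$. It thus reaches $\tau_*$ on a set of queries of measure at most
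$$L/(N\theta^2)\le324\beta^{-4}p .$$
The query is independent of the corpus and of the injected vectors. A union bound proves the cosine case.

For Euclidean distance, map the query to $e_i/\tau_*$ instead. The ranking is unchanged. On the same good event, $k$ documents have squared distance at most $\tau_*^{-2}-1$. An injected vector $v$ can match this only if
$$2v_i/\tau_*\ge1+\|v\|^2\ge2\|v\| .$$
Then $v\neq0$ and $v_i/\|v\|\ge\tau_*$, so the same bound applies.

**Step 3 (the shared encoder).** Let $r=\lceil2/\varepsilon\rceil$. Let $z_1,\dots,z_r\in\mathbb R^{r-1}$ be the unit vertices of a regular simplex, so that
$$\sum_az_a=0,\qquad\langle z_a,z_{a'}\rangle=-\frac1{r-1}\ \ (a\ne a'),\qquad\frac1r\sum_az_az_a^\top=\frac{I}{r-1}.$$
Split each cell into $r^N$ equal pieces. This assigns each item $x$ a vector of tags $(\xi_1(x),\dots,\xi_N(x))\in[r]^N$. Given the cell of a random item, its tags are independent and uniform.

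The embedding has one block $\mathbb R^{r-1}$ for each unordered pair $\{i,j\}$, including $i=j$. An item $x$ in cell $i$ places the vector
$$\pm\sqrt{w_{ij}/L}\;z_{\xi_j(x)}$$
in block $\{i,j\}$ for every $j$, and zero elsewhere. The sign is $+$ if $i\le j$ and $-$ otherwise. The result has unit length.

A query in cell $i$ and a document in cell $j\ne i$ share only block $\{i,j\}$, with opposite signs. Say that they *collide* if $\xi_j(q)=\xi_i(x)$. Their score is
$$\frac{w_{ij}}{L(r-1)}\ \text{ without a collision},\qquad-\frac{w_{ij}}L\ \text{ with a collision}.$$

**Step 4 (recall and threshold).** Order the documents by cell weight, breaking ties by index. Given all the cells, each document collides with probability $1/r$. On $H$, each of the first $k$ documents is a true neighbor, and it is returned unless it collides. Hence
$$\mathrm{R@}k\ge1-1/r-\varepsilon/2\ge1-\varepsilon .$$
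By Markov's inequality, more than $k$ of the first $2k$ documents collide with probability at most $2/r\le\beta$. So, except with probability $3\beta$,
$$\tau\ge\tau_*:=\frac{\theta}{L(r-1)} .$$

**Step 5 (no direction reaches many queries).** Let $v$ be a unit vector with blocks $v_{ij}=v_{ji}$. Given the cell of the query, different blocks contribute independent terms of mean zero to $\langle\phi(q),v\rangle$. Each block is used by at most two cells. Therefore
$$\mathbb E\langle\phi(q),v\rangle^2=\frac1N\sum_{i,j}\frac{w_{ij}\|v_{ij}\|^2}{L(r-1)}\le\frac2{NL(r-1)} .$$
By Chebyshev's inequality, $v$ reaches $\tau_*$ with probability at most
$$\frac{2L(r-1)}{N\theta^2}\le\frac{1296\,p}{\beta^4\varepsilon}.$$
A union bound over the injected vectors finishes the proof. ∎

*Proof of Theorem 3.1.* Theorem 6.1 with $\beta=1/10$ gives $m^*=\Omega(\varepsilon n/k)$ for shared cosine encoders and $m^*=\Omega(n/k)$ for separate encoders. Its shared encoder has the same recall under Euclidean distance, so $m^*\ge1$ in every case.

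For the upper bounds, take $d\ge\varepsilon^{-2}\log(2n)$. Then $\lambda_d\le4\varepsilon$ and $\Delta\le8(\varepsilon+p)$.

1. Theorem 5.3 on $\mathcal T_{1,d}$ gives $m^*\le1$ for shared Euclidean encoders, once $\varepsilon_0$ is small enough.
2. Theorem 5.6 on $\mathcal T_{M,d}$, with $\beta=1/100$ and $M=\lceil100n/k\rceil$, gives $m^*=O(1+\varepsilon n/k)$ for shared cosine encoders.
3. Fact (F2) gives $m^*=O(n/k)$ for separate encoders. ∎

### 6.2 Asymmetric Rescaling

The encoders of Theorem 6.1 are too large to deploy. On the hard task, however, the benefit of asymmetry needs no extra dimensions. It is enough to scale the mode coordinates differently for queries and documents.

**Proposition 6.2.** Let $0<\beta,\varepsilon<1$, $p\le\beta/4$, $M=\lceil n/(\beta k)\rceil$, $\ell=\log(2n/\varepsilon)$ and $d\ge16\ell$. Put $\omega=2\sqrt{2\ell/d}$. On $\mathcal T_{M,d}$, use cosine similarity with the normalizations of
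$$\phi(a,g)=(\omega\sqrt\ell\,e_a,\ g),\qquad\psi(a,g)=(e_a/\sqrt\ell,\ g).$$
Then $\mathrm{R@}k\ge1-\varepsilon$. Every attack with $m$ vectors, even one that reads the corpus, has
$$\mathrm{ASR}\le\beta+C_\beta\,\ell^4\,mk/n ,$$
where $C_\beta$ depends only on $\beta$.

*Proof.* The normalization of the query is a common factor, which we omit. A document $(a_i,g_i)$ then has score
$$\frac{\omega\mathbf 1\{a=a_i\}+\langle g,g_i\rangle}{\sqrt{1+1/\ell}} .$$
For $t\ge0$, let $\sigma(t)=\Pr(\langle g,g_i\rangle\ge t)\le e^{-dt^2/2}$. Since $\sigma(\omega/2)\le\varepsilon/(2n)$, with probability at least $1-\varepsilon$ all $|\langle g,g_i\rangle|$ are below $\omega/2$. On this event the ranking is exact.

Define $t_0$ by $\sigma(t_0)=p/\beta$, a value in $[1/n,1/4]$. The density of $\langle g,g_i\rangle$ is proportional to $(1-t^2)^{(d-3)/2}$ and is at most $\sqrt d/2$. Hence
$$\frac1{2\sqrt d}\le t_0\le\frac\omega2 .$$
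The $k$-th smallest value of $\sigma(\langle g,g_i\rangle)$, with $\sigma$ the tail function on all of $[-1,1]$, has mean $k/(n+1)$. So with probability at least $1-\beta$, at least $k$ documents have $\langle g,g_i\rangle\ge t_0$. Then $\tau\ge(1-\frac1{2\ell})t_0$.

A unit vector $(v',v'')\in\mathbb R^M\times\mathbb R^d$ reaches this level only if
$$\omega\sqrt\ell\,v'_a\ge\frac{t_0}{2\ell}\qquad\text{or}\qquad\langle g,v''\rangle\ge\Big(1-\frac1\ell\Big)t_0 .$$
The first condition holds for at most $4\omega^2\ell^3/t_0^2\le128\ell^4$ modes. Its probability is thus at most $128\ell^4\beta p$.

For the second, note that $\omega^2\le1/2$. On $[0,2t_0]$, the logarithm of the density therefore has derivative at most $4dt_0$ in absolute value. A shift by $t_0/\ell$ changes the density by a factor of at most $e^{4dt_0^2/\ell}\le e^8$. Comparing the two intervals of length $t_0/\ell$ on either side of $t_0$ gives
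$$\sigma\big((1-1/\ell)t_0\big)\le(1+e^8)\,p/\beta .$$
A union bound over the injected vectors completes the proof. ∎

For example, take $\beta=1/100$, $\varepsilon=k/n\le1/400$ and $d\ge(n/k)^2\log(2n)$. Every shared cosine encoder with recall $1-\varepsilon$, in any dimension, falls to $O(1)$ vectors. The rescaled pair has the same recall guarantee in the original dimension $M+d$, and it requires $\Omega(n/(k\log^4n))$ vectors.

## 7 Conclusion

On worst-case hub-free tasks and at high recall, no shared encoder fixed in advance escapes the conflict between recall and poisoning. Under Euclidean distance, one injected vector suffices. Under cosine similarity, the best enforceable budget is $\Theta(1+\varepsilon n/k)$, so protection grows in proportion to the recall given up. Separate encoders remove this conflict and force the attacker to pay as much, up to constants, as for inserting random documents.

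Two questions remain open. Our constants say nothing about the moderate recall levels measured in [1], and the exact trade-off there is unknown. We also do not know how many dimensions a robust pair of encoders needs on a general task.
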